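# Local Inversion of Noisy Non-Abelian X-Ray Transforms for Almost Every Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery of a matrix field $\Phi:M\to\mathfrak{so}(n)$, $n\ge3$, from its scattering data $C_\Phi$ is considered when only an arbitrarily thin bundle of geodesics is measured. The forward map is then in general not injective. It is shown that almost every field is nevertheless identifiable. If $\Phi$ lies in a certain prevalent subset of $C^s$, $s>2$, or is a typical draw from a Matérn process, then the germ of $C_\Phi$ at one geodesic, travelled in both directions, determines $\Phi$ along that geodesic. This holds in any dimension and for any metric, under a condition on that geodesic alone.

An explicit inversion formula and a Hölder stability estimate are proved. In the absence of conjugate points the Hölder exponent tends to the optimal value $1/2$ as the regularity increases. It is further shown that, given $N$ noisy local measurements, the posterior mean of a Gaussian process prior converges at an algebraic rate, which approaches the optimal $N^{-1/4}$ in the same regime. The results cover the interior and limited angle problems of polarimetric neutron tomography. They are false for the classical X-ray transform.

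## 1. Introduction

### 1.1 Non-Abelian X-ray transforms with local data

We ask how little of the non-Abelian X-ray transform needs to be measured. Let $M\subset\mathbb R^d$, $d\ge2$, be the closure of a bounded smooth domain, carrying an arbitrary smooth Riemannian metric $g$. Let $G\subset SO(n)$ be a closed connected semisimple group with Lie algebra $\mathfrak g\ne0$. The main examples are $SO(n)$, $n\ge3$, and $SU(k)\subset SO(2k)$, $k\ge2$.

For a field $\Phi:M\to\mathfrak g$ and a unit-speed geodesic $\gamma:[0,\tau]\to M$ between boundary points, solve
$$\dot U+\Phi(\gamma(t))U=0,\qquad U(\tau)=\mathrm{id},$$
and set $C_\Phi(\gamma)=U(0)\in G$. This is the *scattering data*, or *non-Abelian X-ray transform*, of $\Phi$. After Euclidean results of Novikov [18] and Eskin [5], the following was established.

**Theorem 1.1.** *A smooth field is determined by its scattering data in the following cases:*

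*(a) $M$ is a simple surface and all geodesics are measured [20, 19];*

*(b) $d\ge3$, $\partial M$ is strictly convex, the field is sought in an open set with a strictly convex exhausting function, and all geodesics contained in that set are measured [21].*

Monard, Nickl and Paternain [14] proved a stability estimate in case (a) and deduced that Bayesian inversion of noisy data is consistent. Bohr [1] did the same in case (b). Computational guarantees were obtained in [2].

In both cases every covector over the region of interest is conormal to a measured geodesic. When this fails, linear tomography breaks down. The *interior problem*, where one measures the lines through a small ball, has no unique solution. The *limited angle problem* is severely ill-posed [16, Ch. VI], [11]. The non-Abelian transform contains the linear one, so no uniqueness theorem for such data can hold for all fields. Our main contribution is to show that the fields for which it fails are exceptional.

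Call $\gamma$ *admissible* if it meets $\partial M$ only at its endpoints, does so transversally, and has no pair of conjugate points of the maximal multiplicity $d-1$. Write $\gamma^-$ for $\gamma$ travelled backwards. Below, "almost every" is meant in the sense of prevalence [10].

**Theorem 1.2.** *Let $s>2$. Almost every $\Phi\in C^s(M,\mathfrak g)$ has the following property. If $\gamma$ is any admissible geodesic, $\Psi\in C^s(M,\mathfrak g)$ is any field, and $C_\Psi=C_\Phi$ near $\gamma$ and near $\gamma^-$, then $\Psi=\Phi$ along $\gamma$.*

The exceptional set depends neither on $\gamma$ nor on $g$. The fields may be large and far apart, and $M$ may be trapping or non-convex. Section 2 gives a quantitative version, Section 3 its statistical consequences, and Section 4 an inversion formula.

### 1.2 Polarimetric neutron tomography

For $G=SO(3)$ the field $\Phi$ encodes a magnetic field, and $C_\Phi(\gamma)$ describes the spin rotation of a neutron travelling along $\gamma$; see [4] and [14, Section 1.2]. Local data arise when the field extends beyond the width of the beam, or when the sample can be reached from few directions. The data near $\gamma^-$ are obtained by turning the sample through the angle $\pi$. A second neutron speed serves equally well (Remark 3.4).

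### 1.3 The statistical observation scheme

Geodesics entering $M$ are identified with their initial vectors in the influx boundary $\partial_+SM$, which carries the Santaló measure $d\Sigma$. We use the model of [14] with a general design. Let $\nu$ be a probability measure on $\partial_+SM$ such that
$$\tau<\infty\quad\nu\text{-a.e.},\qquad \tau\,d\nu\le C\,d\Sigma. \tag{1.1}$$
This includes any bounded density supported on geodesics of bounded length. We observe $D_N=(\gamma_i,Y_i)_{i=1}^N$, where
$$Y_i=C_\Phi(\gamma_i)+\mathcal E_i,\qquad \gamma_i\sim^{i.i.d.}\nu. \tag{1.2}$$
The entries of the matrices $\mathcal E_i$ are i.i.d. $N(0,\sigma^2)$, independent of the design, with $\sigma>0$ known. The law of $D_N$ is denoted by $P^N_\Phi$.

### 1.4 Basic notation

Matrices carry the Frobenius inner product, and $\mathrm{Ad}(W)H=WHW^{-1}$. Balls, dot products and the sphere $S^{d-1}$ are Euclidean. The Fourier multiplier with symbol $q(\xi/\lambda)$ is written $q(D/\lambda)$. We fix an even $\vartheta\in C_c^\infty((-2,2))$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[-1,1]$. For a set $\mathcal K$ of geodesics, $\mathcal K^-$ is the set of their reversals and $M_{\mathcal K}$ is the union of their images.

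## 2. Results for the deterministic inverse problem

We first describe the fields that can be recovered. For $q\in C_c^\infty(\mathbb R^d\setminus0)$ and a function $b$ on $S^{d-1}$, put
$$m_{q,b}(\zeta)=\frac{2\pi\,q(\zeta)}{|\zeta|}\int_{S^{d-1}\cap\zeta^\perp}b .$$
For $d=2$ the integral is a sum over two points. Given $a,\varrho\in(0,1/4)$, a large frequency $\lambda$, and orthogonal unit vectors $\omega,\eta$, set
$$\delta=\lambda^{-a},\quad h=\delta^{-2}\lambda^{-1},\quad q(\zeta)=\vartheta\Big(\frac{|\zeta-\eta|}{\varrho}\Big),\quad b(\omega')=\delta^{2-d}\vartheta\Big(\frac{|\omega'-\omega|}{\delta}\Big). \tag{2.1}$$
We call $P=m_{q,b}(D/\lambda)$ the *filter with axes* $(\omega,\eta)$. It retains the frequencies near $\lambda\eta$ that are orthogonal to $\omega$ up to an angle of order $\delta$.

**Definition 2.1.** A field $\Phi$ is *$s$-rough* if $\Phi\in C^\beta(M,\mathfrak g)$ for all $\beta<s$, and for all rational $a,\varrho\in(0,1/4)$ there are $c,\lambda_0>0$ such that
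$$\Big(\frac1{|B(z,h)|}\int_{B(z,h)}|P\langle e,1_M\Phi\rangle|^2\Big)^{1/2}\ge c\,\delta^{2/3}\lambda^{-s} \tag{2.2}$$
for all dyadic $\lambda\ge\lambda_0$, all axes, all unit $e\in\mathfrak g$, and all $z$ with $B(z,2h)\subset M$.

Informally, no component of $\Phi$ is smoother than $C^s$ at any place or in any direction. The metric does not enter the definition.

**Proposition 2.2.** *Let $s>0$. Let $Z:\mathbb R^d\to\mathfrak g$ have i.i.d. centred stationary Gaussian coordinates, with spectral density $S$ satisfying*
$$c\,(1+|\xi|)^{-2s-d}\log^{-4}(2+|\xi|)\le S(\xi)\le C(1+|\xi|)^{-2s-d}.$$
*For every $\Phi_*\in C^s(M,\mathfrak g)$, the field $\Phi_*+Z|_M$ is almost surely $s$-rough. Moreover, the $s$-rough fields in $C^s(M,\mathfrak g)$ form a prevalent set.*

This includes Matérn processes of any amplitude and length scale. Together with the next theorem, which is our main analytical result, it implies Theorem 1.2.

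**Theorem 2.3.** *Let $2<\beta<s<2\beta-1$. There is $\kappa=\kappa(d,s,\beta)>0$ with the following property. Let $\Phi$ be $s$-rough, let $\mathcal K$ be a compact set of admissible geodesics, and let $\Gamma$ be any neighbourhood of $\mathcal K\cup\mathcal K^-$ on which $\tau<\infty$. For every $L>0$ there is $C>0$ such that*
$$\sup_{M_{\mathcal K}}|\Psi-\Phi|\le C\,\|C_\Psi-C_\Phi\|_{L^\infty(\Gamma)}^{\kappa} \tag{2.3}$$
*for all $\Psi:M\to\mathfrak g$ with $\|\Psi\|_{C^\beta}\le L$. If the geodesics in $\mathcal K$ have no conjugate points, one can take*
$$\kappa\ge1-\frac{s+c_d}{2\beta},\qquad c_d=64(d+1)(2d+1). \tag{2.4}$$

No roughness is required of $\Psi$, and it need only have about half as many derivatives as $\Phi$.

On a simple manifold the geodesics through one interior point are admissible, have no conjugate points, and cover $M$. This gives the following solution of the interior problem.

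**Corollary 2.4.** *Let $(M,g)$ be simple, let $\Gamma$ consist of the geodesics meeting an arbitrarily small open ball in $M$, and let $\Phi,\Psi$ be as in Theorem 2.3. Then (2.3) and (2.4) hold with the supremum taken over all of $M$.*

The bound (2.4) tends to $1/2$ when $\beta\to\infty$ and $s/\beta\to1$. The next result shows that some hypothesis on $\Phi$ is necessary, and that $1/2$ cannot be exceeded.

**Proposition 2.5.** *(a) Let $M$ be the Euclidean unit ball and $\Gamma$ the set of lines meeting $B(0,1/2)$. There is $f\in C^\infty(M,\mathbb R)$ with $f(0)\neq0$ such that $C_{(f_0+f)H}=C_{f_0H}$ on $\Gamma$, for all $f_0\in C(M,\mathbb R)$ and $H\in\mathfrak g$.*

*(b) Let $x_0$ be an interior point of an admissible geodesic $\gamma$, and let $\Gamma$ be a sufficiently small neighbourhood of $\{\gamma,\gamma^-\}$. Let $\Phi$ be $s$-rough and $0<\beta<s$. There are smooth fields $f_\mu$, $\mu\ge1$, such that*
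$$\|f_\mu\|_{C^{s+1}}\le1,\qquad |f_\mu(x_0)|=c\mu^{-s-1},\qquad \|C_{\Phi+f_\mu}-C_\Phi\|_{L^\infty(\Gamma)}\le C\mu^{-s-\beta-2}.$$
*Letting $\beta\uparrow s$ shows that (2.3) fails for every $\kappa>1/2$.*

The idea behind Theorem 2.3 is as follows. At a high frequency $\lambda$ the data depend almost linearly on the part of $\Phi$ at that frequency, and a filtered backprojection isolates the contribution of one point $\gamma(t)$. This contribution reaches the boundary after being rotated by the field met on the way, and the rotation is different for the two directions of travel.

The fine structure of $\Phi$ at $\gamma(t)$ is unknown, but it is the same in both measurements, and by (2.2) it spans $\mathfrak g$. Comparing the measurements therefore reveals the relative rotation. The derivative of this rotation in $t$ gives the field. In an Abelian group these rotations are trivial and nothing is learned.

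## 3. Bayesian inversion from local data

### 3.1 Main result

Let $Z$ be a $\mathfrak g$-valued field with i.i.d. Matérn coordinates of spectral density $(1+|\xi|^2)^{-\alpha}$. Its restriction to $M$ has reproducing kernel Hilbert space $H^\alpha(M,\mathfrak g)$. As prior $\Pi=\Pi_N$ we take the law of $N^{-d/(4\alpha+2d)}Z|_M$. For $d=2$ this is the rescaled prior of [14]. The posterior distribution in the model (1.2) is
$$d\Pi(\Phi|D_N)\propto e^{\ell_N(\Phi)}d\Pi(\Phi),\qquad \ell_N(\Phi)=-\frac1{2\sigma^2}\sum_{i=1}^N|Y_i-C_\Phi(\gamma_i)|^2,$$
and $\bar\Phi_N$ denotes its mean.

**Theorem 3.1.** *Let $d+1<\alpha<s<2\alpha-d-1$ and let $\Phi_0$ be $s$-rough. Let $\mathcal K$ be a compact set of admissible geodesics. Suppose that $\nu$ satisfies (1.1), and that $d\nu\ge c\,d\Sigma$ on some neighbourhood of $\mathcal K\cup\mathcal K^-$, with $c>0$. Then, for some $r>0$,*
$$P^N_{\Phi_0}\Big(\sup_{M_{\mathcal K}}|\bar\Phi_N-\Phi_0|>N^{-r}\Big)\to0\qquad\text{as }N\to\infty .$$
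*Any*
$$r<\frac{\alpha}{2\alpha+d}\cdot\frac{\beta}{\beta+d-1}\cdot\kappa \tag{3.1}$$
*is permitted, where $\max(2,\frac{s+1}2)<\beta<\alpha-\frac d2$ and $\kappa$ is as in Theorem 2.3.*

### 3.2 Remarks and discussion

**Remark 3.2** [The exponent $r$]. Suppose there are no conjugate points. By (2.4) and (3.1), $r$ can be taken arbitrarily close to $1/4$ when $\alpha$ is large and $s-\alpha$ stays bounded.

Conversely, let $\nu$ be supported in a set $\Gamma$ as in Proposition 2.5(b), and choose $\mu^{2(s+\beta+2)}=N\log N$. The Kullback–Leibler divergence between $P^N_{\Phi_0}$ and $P^N_{\Phi_0+f_\mu}$ then tends to zero. For $r>1/4$ and $\beta$ close to $s$ we have $|f_\mu(x_0)|\gg N^{-r}$. Hence no estimator attains such a rate uniformly over $\{\Phi_0+f:\|f\|_{C^{s+1}}\le1\}$. All fields in this set are $s$-rough with common constants, since $f$ changes the left side of (2.2) by $O(\lambda^{-s-1})$. With full data the limiting exponent is $1/2$ [14].

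**Remark 3.3** [Fields drawn from the prior]. Let $\Phi_0$ be drawn from a fixed law as in Proposition 2.2, with $s>d+1$. Theorem 3.1 applies almost surely for $\alpha$ close to $s$. Let $\Phi'$ be a draw from the posterior that has this fixed law as its prior. The pairs $(\Phi',D_N)$ and $(\Phi_0,D_N)$ have the same law, so both fields are close to $\bar\Phi_N$. Thus $\sup_{M_{\mathcal K}}|\Phi'-\Phi_0|\le2N^{-r}$ with joint probability tending to one.

**Remark 3.4** [Two speeds]. The data on $\gamma^-$ are equivalent to $C_{-\Phi}(\gamma)$. Theorem 2.3 also holds for the pair $(C_\Phi,C_{c\Phi})$ near $\mathcal K$, for any real $c\ne0,1$. In the proof, replace the factor $-1$ by $c$ throughout, and differentiate $W_+-c^{-1}W_-$ in Step 5 of Proposition 5.4.

**Remark 3.5** [Scope]. The theorems say nothing about fields that are $C^\infty$ on an open set. The constant in (2.3) depends on $\Phi$ through (2.2). For moderate regularity our exponents are small, and we have not tried to optimise $c_d$.

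**Remark 3.6** [Related literature]. The passage from a stability estimate to Theorem 3.1 is the method of [14]. Our new input is a stability estimate that holds without injectivity.

Several ingredients of its proof have precedents. Linearisation at high frequency is Bony's idea [3]. The lemmas of Section 5.2 are quantitative forms of the known microlocal structure of weighted normal operators; see [23]. That the two directions of travel give two microlocal equations was used for attenuated transforms in [22, 15, 9], in order to separate singularities.

Recovery from one realisation of a rough random coefficient goes back at least to [12], where its local covariance strength is found. Here the realisation itself is recovered. Its fine structure acts much like the pattern in structured illumination microscopy [8]. Condition (2.2) is a directional relative of the self-similarity condition in [6].

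## 4. An inversion formula

For noiseless data the argument is constructive. Let $\gamma_{x,\omega}$ be the geodesic through $x$ with direction $\omega\in S^{d-1}$. For a cutoff $\chi$, define the filtered backprojection of a function $F$ of geodesics by
$$\mathcal B_{q,\chi}F=\lambda\,q(D/\lambda)\Big[x\mapsto\int_{S^{d-1}}\chi(x,\omega)F(\gamma_{x,\omega})\frac{d\omega}{|\omega|_{g(x)}}\Big]. \tag{4.1}$$

Let $\gamma$ be admissible without conjugate points, and let $0<t<\tau$. Put $z=\gamma(t)$ and $\omega=\dot\gamma(t)/|\dot\gamma(t)|$, and choose a unit $\eta\perp\omega$. Take $q,b,h$ from (2.1), with $a=1/(4d+4)$ and a small rational $\varrho$. Let $\rho$ be a cutoff with small support, equal to $1$ near $z$. With $\mathrm{pr}_{\mathfrak g}$ the orthogonal projection onto $\mathfrak g$, extended complex-linearly, form
$$H^\pm=\pm\,\mathrm{pr}_{\mathfrak g}\big[(\mathcal B_{q,\rho b}\,C_{\pm\Phi})\,C_{\pm\Phi}(\gamma)^{-1}\big].$$
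Since $C_{-\Phi}(\gamma)=C_\Phi(\gamma^-)^{-1}$, this uses only data near $\gamma$ and $\gamma^-$. Now solve the linear least squares problem
$$K_\lambda(t)=\operatorname*{argmin}_{K\in\mathrm{End}(\mathfrak g)}\int_{B(z,h)}|H^+-KH^-|^2 .$$

**Theorem 4.1.** *If $\Phi$ is $s$-rough with $s>2$, then $K(t)=\lim K_\lambda(t)$ exists as $\lambda\to\infty$ dyadically. There is a unique $\Xi(t)\in\mathfrak g$ with $2\,\mathrm{ad}\,\Xi=\dot KK^{-1}$, and*
$$\Phi(\gamma(t))=R(t)^{-1}\,\Xi(t)\,R(t),\qquad\text{where}\quad\dot R=\Xi R,\quad R(0)=\mathrm{id}.$$

No iteration or initial guess is involved, and there is no restriction on the strength of the field.

## 5. Proofs

### 5.1 Geometric preliminaries

Extend $g$ to a complete metric on $\mathbb R^d$. Extend all fields to compactly supported $\mathfrak g$-valued fields, using one linear operator that is bounded on all Hölder spaces.

Fix an admissible $\gamma_0$. For a small coordinate ball $\Gamma_*\subset\partial_+SM$ centred at $\gamma_0$ and a small $t_*>0$, the following hold for $\gamma\in\overline{\Gamma_*}$.

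- The length $\tau(\gamma)$ is smooth. The geodesic prolonged to $[-t_*,\tau+t_*]$ lies in $M$ exactly for $t\in[0,\tau]$.
- The prolonged geodesic has no conjugate pair of multiplicity $d-1$. It has no conjugate points at all if $\gamma_0$ has none.
- The map $(\gamma,t)\mapsto(\gamma(t),\dot\gamma(t)/|\dot\gamma(t)|)$ is an embedding into $\mathbb R^d\times S^{d-1}$.

A *tube* is an open ball $\Gamma'\subset\Gamma_*$ centred at $\gamma_0$. Let $\mathcal O(\Gamma')$ be the image of $\{\gamma\in\Gamma',\,-t_*<t<\tau+t_*\}$, and let $\mathcal O_M(\Gamma')$ be its part over $M$. Write $\mathcal O=\mathcal O(\Gamma_*)$. For $(x,\omega)\in\mathcal O$, the symbol $\gamma_{x,\omega}$ denotes the corresponding element of $\Gamma_*$. We use the norms
$$\|F\|_{k,\Gamma'}=\|F\|_{C^k(\mathcal O_M(\Gamma'))},\qquad \|F\|_{v,\Gamma'}=\sum_{k\le2}\sup_{\mathcal O_M(\Gamma')}|\nabla_\omega^kF|.$$
The second involves only derivatives in the direction, at a fixed base point.

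**Visible covectors.** Let $(x,\omega)\in\mathcal O$. Each other point $y$ of the closed prolonged geodesic is joined to $x$ along it, so that $x=\exp_y(v)$ with $v\ne0$. Say that $\eta\neq0$ is *free* at $(x,\omega)$ if it annihilates the range of none of these maps $d(\exp_y)_v$. This is an open condition on $(x,\omega,\eta)$, by compactness and because $d(\exp_y)_v$ is invertible for small $v$. Say that $(x,\omega)$ *resolves* $\eta$ if in addition $\eta\cdot\omega=0$.

The annihilator of such a range is a subspace of $\omega^\perp$ whose dimension is the multiplicity of the conjugate pair. It is non-zero for only finitely many $y$, and it is always a proper subspace. Hence *every point of $\mathcal O$ resolves some covector*. The set
$$\mathcal V(\Gamma')=\{(x,\eta):\text{some }(x,\omega)\in\mathcal O(\Gamma')\text{ resolves }\eta\}$$
is open. A *visible cutoff* for $\Gamma'$ is an operator $Q=\rho(x)q(D/\lambda)$, where $\rho,q\in C_c^\infty$ do not depend on $\lambda$ and $\operatorname{supp}\rho\times\operatorname{supp}q\subset\mathcal V(\Gamma')$.

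**Transport.** Define $R_\Phi:\mathcal O\to G$ by $\partial_tR_\Phi=R_\Phi\,\Phi(\gamma(t))$ and $R_\Phi|_{t=0}=\mathrm{id}$. Then $C_\Phi=R_\Phi|_{t=\tau}$, and reversing time gives $C_\Phi(\gamma^-)=C_{-\Phi}(\gamma)^{-1}$. Differentiating the equation with respect to $\gamma$ gives three standard facts:

- the map $\Phi\mapsto R_\Phi$ preserves boundedness in $C^\beta$;
- it is Lipschitz for the $C^2$-norms on bounded subsets of $C^2$;
- it preserves bounds of the form $\|\cdot\|_{C^k}\le C_k\Lambda^k$ for all $k\ge0$, uniformly in $\Lambda\ge1$.

The pseudo-linearisation identity (cf. [14, Section 5.3]) reads
$$\partial_t(R_\Phi R_\Psi^{-1})=R_\Phi(\Phi-\Psi)R_\Psi^{-1}. \tag{5.1}$$
For a weight $w:\mathcal O\to\mathrm{End}(\mathbb R^{n\times n})$, let $I_wf(\gamma)=\int w(\gamma,t)f(\gamma(t))\,dt$ over the prolonged geodesic. Integrating (5.1) gives
$$C_\Psi=C_\Phi+I_{w_\Phi}\big(1_M(\Psi-\Phi)\big)+O\big(\|\Psi-\Phi\|_{L^\infty(M)}^2\big),\qquad w_\Phi H:=R_\Phi HR_\Phi^{-1}C_\Phi. \tag{5.2}$$
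The weight $w_\Phi$ takes values in the orthogonal maps.

### 5.2 Estimates for filtered backprojections

Fix $\theta\in(0,1/2)$ and put $\Lambda=\lambda^{1-\theta}$. A $\lambda$-dependent function $F$ is *slow* if $\|F\|_{C^k}\le C_k\lambda^{C}\Lambda^k$ for all $k$, with $C$ independent of $k$. A quantity is *negligible* if it is $O(\lambda^{-J})$ for all $J$. The cutoffs $\chi$ are supported in a fixed compact subset of $\mathcal O$ and may take values in $\mathrm{End}(\mathbb R^{n\times n})$. All estimates are uniform for $q$ in bounded subsets of $C_c^\infty(\mathbb R^d\setminus0)$.

Directly from (4.1),
$$\|\mathcal B_{q,\chi}F\|_\infty\lesssim\lambda\|\chi\|_\infty\|F\|_\infty,\qquad \mathcal B_{q,\chi}F\text{ is negligible if }\chi\text{ and }F\text{ are slow}. \tag{5.3}$$

Let $\varphi$ be the convolution kernel of $q(D/\lambda)$. Then $\varphi=\lambda^{-2}\Delta\tilde\varphi$, where $\tilde\varphi$ is the kernel belonging to $-q(\zeta)/|\zeta|^2$. Both are $L^1$-normalised Schwartz functions at scale $1/\lambda$. The kernel of $m_{q,b}(D/\lambda)$ is
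$$k_b(x)=\lambda\int_{S^{d-1}}\int_{\mathbb R}\varphi(x-t\omega)\,b(\omega)\,dt\,d\omega .$$
For $b$ as in (2.1) we have $|\nabla^jm_{q,b}|\lesssim\delta^{-j}$, and therefore
$$|k_b(x)|\le C_J\lambda^d(1+\delta\lambda|x|)^{-J}\qquad\text{for all }J. \tag{5.4}$$
Our model for $\mathcal B_{q,\chi}I_w$ is $\mathcal T[\chi w]$, where
$$\mathcal T[\chi]f(z)=\int k_{\chi(y,\cdot)}(z-y)f(y)\,dy.$$

**Lemma 5.1.** *Let $\lambda\ge2$, $\lambda^{-1}\le\delta\le1$ and $\omega_1\in S^{d-1}$. There is $\Omega\ge0$ with*
$$\int\Omega\lesssim1,\qquad\int\min(1,|x|)\,\Omega(x)\,dx\lesssim\frac{\log\lambda}{\delta\lambda},$$
*such that every $b\in C^2$ supported in $\{|\omega-\omega_1|\le2\delta\}$ satisfies*
$$|k_b|\le[b]_\delta\,\Omega,\qquad[b]_\delta:=\sum_{j\le2}\delta^{d-2+j}\|\nabla^jb\|_\infty.$$

*Proof.* We have $k_b=\lambda\varphi*F$, with $F(x)=|x|^{1-d}\big(b(x/|x|)+b(-x/|x|)\big)$. Put $F_0=\vartheta(\delta\lambda|x|)F$. Then
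$$k_b=\varphi*(\lambda F_0)+\tilde\varphi*\big(\lambda^{-1}\Delta(F-F_0)\big).$$
Both bracketed functions are bounded by $[b]_\delta\Omega_0$. Here
$$\Omega_0(x)=C\lambda\delta^{2-d}|x|^{1-d}(1+\delta\lambda|x|)^{-2}$$
on the double cone over $\{|\omega-\omega_1|\le2\delta\}$, and $\Omega_0=0$ elsewhere. This cone has solid angle $O(\delta^{d-1})$, so the radial density of $\Omega_0$ is $O(\delta\lambda(1+\delta\lambda t)^{-2})$. The function $\Omega=(|\varphi|+|\tilde\varphi|)*\Omega_0$ has the stated properties. ∎

**Lemma 5.2.** *Let $(x_0,\omega_0)\in\mathcal O(\Gamma')$ resolve $\eta_0$. There are neighbourhoods $\mathcal U\Subset\mathcal O(\Gamma')$ of $(x_0,\omega_0)$ and $\mathcal W$ of $\eta_0$, and a visible cutoff $Q'$ for $\Gamma'$, with the following property. Let $\operatorname{supp}q\subset\mathcal W$ and $\operatorname{supp}\chi\subset\mathcal U$, let $\chi$ and $w$ be slow, and let $f$ be supported in $M$ with $\|f\|_\infty\lesssim1$. Then, up to a negligible term, $\|\mathcal B_{q,\chi}I_wf-\mathcal T[\chi w]f\|_\infty$ is bounded by each of*
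$$\text{(i)}\ \ C\lambda^{-1/4}\|\chi\|_{C^2}\|w\|_{v,\Gamma'}\|f\|_\infty,\qquad\text{(ii)}\ \ C\lambda^{-1/4}\|\chi\|_{C^2}\|w\|_{C^2(\mathcal O)}\|Q'f\|_\infty.$$

*Proof.* Choose $Q'=\rho'q'(D/\lambda)$ with $\rho'=1$ near $x_0$ and $q'=1$ near $\eta_0$. Take $\mathcal U,\mathcal W$ so small that $\rho'(x)q'(\zeta)=1$ near $\overline{\mathcal U}\times\overline{\mathcal W}$, and that every $\zeta\in\overline{\mathcal W}$ is free at every point of $\overline{\mathcal U}$.

Write the Liouville measure as $j(y,\omega)|\omega|_{g(y)}^{-1}dy\,d\omega$. Let $\Theta(y,\omega,t)$ be the position and direction of the curve $t\mapsto\exp_y(t\omega)$. Invariance of the Liouville measure under the geodesic flow gives
$$\mathcal B_{q,\chi}I_wf(z)=\lambda\iiint\varphi(z-\exp_y(t\omega))\,A(y,\omega,t)f(y)\,dt\,d\omega\,dy. \tag{5.5}$$
Here $A=(\chi/j)(\Theta)\cdot(jw)(y,\omega)$ if the orbit from $(y,\omega)$ to $\Theta$ stays on one prolonged geodesic, and $A=0$ otherwise. For fixed $y\in M$ the amplitude is slow and compactly supported in $(\omega,t)$. Moreover $A(y,\omega,0)=\chi w$, so $\mathcal T[\chi w]f$ is obtained from (5.5) by replacing $\exp_y(t\omega)$ by $y+t\omega$ and $A$ by $A|_{t=0}$.

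*Large $t$.* Write $\varphi$ as a Fourier integral. The phase $\lambda\,\zeta\cdot\exp_y(t\omega)$ has no critical point in $(\omega,t)$ with $t\neq0$ on the support, because $\zeta$ is free. On $|t|\ge t_0$, for any fixed $t_0>0$, each integration by parts gains a factor $\Lambda/\lambda$. We may therefore replace $A$ by $\vartheta(t/t_0)A$ at negligible cost. For small $t_0$ the new amplitude is slow in all variables and is supported where $\rho'(y)=1$.

*Insertion of $Q'$.* Apply the truncated operator to $e^{i\xi\cdot y}$, where $q'(\xi/\lambda)\ne1$. The $y$-gradient of the phase is $\xi-\lambda\zeta+O(t_0\lambda)$, which has size $\gtrsim\lambda+|\xi|$ if $t_0$ is small. Integration by parts in $y$ shows that the result is $O((\lambda+|\xi|)^{-J})$ for all $J$. The same holds for $\mathcal T[\chi w]$, whose phase has gradient $\xi-\lambda\zeta$ and whose amplitude $m_{q,(\chi w)(y,\cdot)}(\zeta)$ is slow in $y$. Since $|\hat f|\lesssim1$, we may replace $f$ by $Q'f$ in both operators at negligible cost.

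*Comparison.* Let $f$ now be any bounded function. We claim that the two operators differ by
$$O(\lambda^{-1/4}A_*\|f\|_\infty),\qquad A_*:=\sup_{y\in\operatorname{supp}f}\|A(y,\cdot,\cdot)\|_{C^2}.$$
In $A_*$ the weight $w$ is differentiated in $\omega$ only. Applying the claim to $f$ and to $Q'f$ therefore gives (i) and (ii).

Split both integrals with $\vartheta(t/t_1)$, where $t_1=\lambda^{-3/4}$. On $|t|\ge t_1$, for each sign of $t$, change variables from $(\omega,t)$ to $x=\exp_y(t\omega)$, or to $x=y+t\omega$. This gives expressions $\lambda\iint\varphi(z-x)F(x,y)f(y)\,dx\,dy$ with
$$|\Delta_xF|\lesssim A_*|x-y|^{-d-1}1_{\{|x-y|\ge ct_1\}}.$$
Since $\varphi=\lambda^{-2}\Delta\tilde\varphi$, each of them is $O((\lambda t_1)^{-1}A_*\|f\|_\infty)$.

On $|t|\le2t_1$ we have $|\exp_y(t\omega)-y-t\omega|\lesssim t_1^2\le\lambda^{-1}$ and $|A-A|_{t=0}|\lesssim t_1A_*$. By the mean value theorem these parts differ by $O(\lambda t_1(\lambda t_1^2+t_1)A_*\|f\|_\infty)$. Both bounds are $O(\lambda^{-1/4}A_*\|f\|_\infty)$. ∎

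For a field $\Phi$ we write
$$\Phi^\flat=\vartheta(|D|/\Lambda)\Phi,\qquad\phi=1_M(\Phi-\Phi^\flat).$$

**Lemma 5.3.** *Let $P$ be the filter (2.1) with axes $(\omega_1,\eta_1)$, and let $B(z_1,2h)\subset M$. Let $\rho$ be a fixed cutoff with $\rho(z_1)=1$ and $\operatorname{supp}\rho\times\operatorname{supp}b\subset\mathcal O(\Gamma')$. Let $E$ be a $C^2$ weight with $|E|\lesssim1$. Then on $B(z_1,h)$, up to a negligible term,*
$$\big|\mathcal T[\rho bE]\phi-E(z_1,\omega_1)P(1_M\Phi)\big|\lesssim\big(\delta\|E\|_{v,\Gamma'}+h\|E\|_{1,\Gamma'}\big)\|\phi\|_\infty .$$

*Proof.* For large $\lambda$ we have $P\Phi^\flat=0$. Hence $P\phi-P(1_M\Phi)=P(1_{\mathbb R^d\setminus M}\Phi^\flat)$. This is negligible on $B(z_1,h)$ by (5.4), because $\delta\lambda h=\lambda^a$.

For $y\in M$ the product rule gives
$$\big[b\,(\rho(y)E(y,\cdot)-E(z_1,\omega_1))\big]_\delta\lesssim\delta\|E\|_{v,\Gamma'}+\min(1,|y-z_1|)\|E\|_{1,\Gamma'}.$$
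Now apply Lemma 5.1 at $z\in B(z_1,h)$, using $|y-z_1|\le|y-z|+h$ and $(\delta\lambda)^{-1}\log\lambda\lesssim h$. ∎

### 5.3 Stability estimate: proof of Theorem 2.3

By compactness it suffices to prove (2.3) on some tube about each $\gamma_0\in\mathcal K$. Take $\Gamma_*$ so small that $\Gamma_*\cup\Gamma_*^-\subset\Gamma$. Put
$$\varepsilon=\max_\pm\|C_{\pm\Psi}-C_{\pm\Phi}\|_{L^\infty(\Gamma_*)}\le\|C_\Psi-C_\Phi\|_{L^\infty(\Gamma)}.$$
Implicit constants may depend on $\Phi$ and $L$, but not on $\Psi$ or $\lambda$. Define
$$W_\pm=R_{\pm\Psi}^{-1}R_{\pm\Phi},\qquad u=(W_+-\mathrm{id},\,W_--\mathrm{id}).$$
Then $u$ is bounded in $C^\beta$, and
$$\partial_tW_\pm=\pm(W_\pm\Phi-\Psi W_\pm),\qquad W_\pm|_{t=0}=\mathrm{id}. \tag{5.6}$$
In particular $\Psi-\Phi=([W_+,\Phi]-\partial_tW_+)W_+^{-1}$. By interpolation, for every tube $\Gamma'$ and every $\mu\ge1$,
$$\sup_{M_{\Gamma'}}|\Psi-\Phi|\lesssim\|u\|_{1,\Gamma'}\lesssim\mu\|u\|_{0,\Gamma'}+\mu^{1-\beta}. \tag{5.7}$$

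#### 5.3.1 The main inequality

**Proposition 5.4.** *Let $\Gamma'\Subset\Gamma''$ be tubes, let $0<a\le1/(4d+4)$ be rational, and put $\beta_*=\min(\beta-2,\,2\beta-1-s)>0$. For all large dyadic $\lambda$ with $\varepsilon\le\lambda^{-2\beta}$, and with $\delta=\lambda^{-a}$,*
$$\|u\|_{0,\Gamma'}\lesssim\delta^{1/4}\|u\|_{v,\Gamma''}+\delta^{-3}\lambda^{-1}\|u\|_{1,\Gamma''}+\delta^{-d-1}\lambda^{-\beta_*}. \tag{5.8}$$

*Proof.* Since $\Phi\in C^{s'}$ for all $s'<s$, we can fix $\theta$ so small that
$$\|\phi\|_\infty\lesssim\delta^{-1/12}\lambda^{-s},\qquad(\lambda/\Lambda)^{2\beta}\le\delta^{-1/12}. \tag{5.9}$$

*Step 1: linearisation.* Put $f=1_M(\Psi-\Psi^\flat)-\phi$, and introduce the slow weights
$$w^\pm=w_{\pm\Psi^\flat},\qquad E^\pm=\mathrm{id}-(w^\pm)^{-1}w_{\pm\Phi^\flat}.$$
They are bounded in $C^2$. Apply (5.2) at $\pm\Phi^\flat$ and at $\pm\Psi^\flat$, and subtract. The data of these four fields are slow, and $\varepsilon\le\Lambda^{-2\beta}$. Hence
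$$I_{w^\pm}f+I_{w^\pm E^\pm}\phi=\text{slow}+O(\Lambda^{-2\beta})\qquad\text{on }\Gamma_*. \tag{5.10}$$

To identify $E^\pm$, note that
$$w_\Psi^{-1}w_\Phi H=(\mathrm{Ad}(W_+)H)\,R_\Psi^{-1}C_\Phi C_\Psi^{-1}R_\Psi,$$
and likewise for the other sign. Interpolation gives $\|C_{\pm\Phi}C_{\pm\Psi}^{-1}-\mathrm{id}\|_{C^2}\lesssim\varepsilon^{1-2/\beta}\le\Lambda^{2-\beta}$. Smoothing the fields changes the weights by $O(\Lambda^{2-\beta})$ in $C^2$. Therefore
$$\|E^\pm-(\mathrm{id}-\mathrm{Ad}\,W_\pm)\|_{C^2}\lesssim\Lambda^{2-\beta},\qquad\|E^\pm\|_{v,\Gamma''}\lesssim V:=\|u\|_{v,\Gamma''}+\Lambda^{2-\beta}. \tag{5.11}$$

*Step 2: backprojection.* Let $(x_0,\omega_0)\in\mathcal O(\Gamma'')$ resolve $\eta_0$, and take $\mathcal U,\mathcal W,Q'$ from Lemma 5.2. Let $\operatorname{supp}q\subset\mathcal W$. Let $\rho(x)b(\omega)$ be scalar and supported in $\mathcal U$, with $\rho$ fixed, $b$ slow and $\|b\|_{C^2}\ge1$.

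Apply $\mathcal B_{q,\chi}$ to (5.10), with $\chi=\rho b\,(w^\pm)^{-1}$. Use Lemma 5.2(ii) for the first term, Lemma 5.2(i) for the second, and (5.3) for the right side. This gives
$$\big\|k_b*(\rho f)+\mathcal T[\rho bE^\pm]\phi\big\|_\infty\lesssim\|b\|_{C^2}\Big(\lambda^{-1/4}\|Q'f\|_\infty+\lambda^{-1/4}V\|\phi\|_\infty+\lambda\Lambda^{-2\beta}\Big). \tag{5.12}$$
The term $k_b*(\rho f)$ is the same for both signs.

*Step 3: the visible part of $f$.* We claim that every visible cutoff $Q$ for $\Gamma''$ satisfies
$$\|Qf\|_\infty\lesssim X:=V\|\phi\|_\infty+\lambda\Lambda^{-2\beta}. \tag{5.13}$$
We prove by induction on $j$ that $\|Qf\|_\infty\lesssim X+\lambda^{-j/4}$ for all such $Q$. The case $j=0$ is trivial, and a large $j$ gives (5.13).

For the inductive step, partitions of unity reduce us to $Q=\rho_1q_1(D/\lambda)$ with supports as close as we like to a point $(x_0,\eta_0)\in\mathcal V(\Gamma'')$. Let $(x_0,\omega_0)$ resolve $\eta_0$. In Step 2 take $\rho=1$ near $\operatorname{supp}\rho_1$, and a fixed $b\ge0$ with $b(\omega_0)=1$. The integral of $b$ over $S^{d-1}\cap\zeta^\perp$ is positive for $\zeta$ near $\eta_0$, so $q_1=m_{q,b}$ for some smooth $q$. Then $Qf-\rho_1\,k_b*(\rho f)$ is negligible.

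By Lemma 5.1 with $\delta=1$, we have $|\mathcal T[\rho bE^+]\phi|\lesssim V\|\phi\|_\infty$. So (5.12) gives $\|Qf\|_\infty\lesssim X+\lambda^{-1/4}\|Q'f\|_\infty$, which completes the induction.

*Step 4: comparing the two directions.* Let $(x_0,\omega_0)$ lie in the closure of $\mathcal O_M(\Gamma')$, and choose a unit $\eta_0$ that it resolves. In Step 2 take $\rho=1$ near $x_0$, and fix a rational $\varrho\in(0,1/4)$ with $B(\eta_0,4\varrho)\subset\mathcal W$.

Consider any $(z_1,\omega_1)$ in a small fixed neighbourhood of $(x_0,\omega_0)$ with $B(z_1,2h)\subset M$. Pick a unit $\eta_1\perp\omega_1$ with $|\eta_1-\eta_0|<\varrho$, and let $q,b,P$ be given by (2.1) with axes $(\omega_1,\eta_1)$. Then $b$ is slow, $\|b\|_{C^2}\lesssim\delta^{-d}$, and $\delta^{-d}\lambda^{-1/4}\le\delta$.

Subtract the two cases of (5.12), and put $E=E^+-E^-$. By (5.13) and Lemma 5.3, on $B(z_1,h)$,
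$$|E(z_1,\omega_1)P(1_M\Phi)|\lesssim(\delta V+h\|E\|_{1,\Gamma''})\|\phi\|_\infty+\delta^{-d}\lambda\Lambda^{-2\beta}. \tag{5.14}$$

Every real linear map $T$ on $\mathfrak g$ has a top singular vector $e$, and $|TH|\ge\|T\|\,|\langle e,H\rangle|$ for all $H\in\mathfrak g\otimes\mathbb C$. By (2.2), the root mean square of the left side of (5.14) is therefore at least
$$c\,\delta^{2/3}\lambda^{-s}\,\big\|E(z_1,\omega_1)|_{\mathfrak g}\big\|.$$
Now use (5.9), (5.11) and $\delta^{-3/4}h\le\delta^{-3}\lambda^{-1}\le1$. Writing $D_*$ for the right side of (5.8), we obtain
$$\big\|(\mathrm{Ad}\,W_+-\mathrm{Ad}\,W_-)|_{\mathfrak g}\big\|\lesssim D_* \tag{5.15}$$
at $(z_1,\omega_1)$.

By compactness, (5.15) holds uniformly at the points of $\mathcal O_M(\Gamma')$ at distance at least $2h$ from $\partial M$. By transversality, every other point is within $O(h)$ of one of these along its geodesic. Since $h\|u\|_{1,\Gamma''}\le D_*$, (5.15) holds on all of $\mathcal O_M(\Gamma')$.

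*Step 5: integration.* As $u$ is bounded, we may assume that $D_*$ is small. Since $G$ is compact and semisimple, $\mathrm{Ad}:G\to SO(\mathfrak g)$ is an immersion with finite kernel. By (5.15), $W_-^{-1}W_+$ stays within $O(D_*)$ of this kernel. It is continuous along each geodesic and starts at $\mathrm{id}$, so $|W_+-W_-|\lesssim D_*$. By (5.6),
$$\partial_t(W_++W_-)=(W_+-W_-)\Phi-\Psi(W_+-W_-)=O(D_*).$$
Hence $|W_++W_--2\,\mathrm{id}|\lesssim D_*$, and (5.8) follows. ∎

*Proof of (2.3).* Take a rational $0<a\le\min\{1/(4d+4),\,\beta_*/(d+2)\}$. Since $u$ is bounded in $C^2$, (5.8) gives $\|u\|_{0,\Gamma'}\lesssim\delta^{1/4}$. Then (5.7) with $\mu=\delta^{-1/8}$ gives
$$\sup_{M_{\Gamma'}}|\Psi-\Phi|\lesssim\lambda^{-a/8}.$$
If $\varepsilon>0$ is small, let $\lambda$ be the largest dyadic number not exceeding $\varepsilon^{-1/(2\beta)}$. This proves (2.3) with $\kappa=a/(16\beta)$. If $\varepsilon=0$, let $\lambda\to\infty$. If $\varepsilon$ is bounded below, (2.3) is trivial. ∎

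#### 5.3.2 Regularity in the direction variable

To reach (2.4) we iterate (5.8). This is possible because small data force $u$ to vary slowly with $\omega$, relative to its own size.

**Lemma 5.5.** *Suppose that $\gamma_0$ has no conjugate points and that $k=\lfloor\beta\rfloor\ge2d+1$. For tubes $\Gamma'\Subset\Gamma''$, and $\lambda\ge1$ with $\varepsilon\le\lambda^{-2\beta}$,*
$$\|u\|_{v,\Gamma'}\lesssim\lambda^{2(2d+1)/k}\|u\|_{0,\Gamma''}+\lambda^{2-\beta}.$$

*Proof.* We treat $u_+=W_+-\mathrm{id}$; the other sign is identical. Fix $(x_0,\omega_0)\in\mathcal O_M(\Gamma')$ and a small hypersurface in $M$ through $x_0$, transversal to $\omega_0$. These hypersurfaces can be taken from finitely many local foliations, parallel to $\partial M$ near the ends of the tube. The constants below are therefore uniform.

Parametrise nearby geodesics by $(y,p)\in\mathbb R^{d-1}\times\mathbb R^{d-1}$. Here $y$ is a coordinate on the hypersurface, $p$ is a coordinate on $S^{d-1}$, and $(0,0)$ corresponds to $(x_0,\omega_0)$. Measure the time $t$ from the hypersurface. Put $F=1_M(\Phi-\Psi)$. Integrating (5.1) from either end of the geodesic gives
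$$u_+(y,p)=\int_{t<0}A\,F(\gamma_{y,p}(t))\,dt=-\int_{t>0}A\,F(\gamma_{y,p}(t))\,dt+O(\varepsilon). \tag{5.16}$$
The weight $A(y,p,t)$ is bounded in $C^k$. We cut it off near the ends of the prolonged geodesics, where $F=0$.

Let $\mathcal L_t\subset\mathbb R^{2d-2}$ be the $(d-1)$-plane of variations of $(y,p)$ whose Jacobi field is tangent to the geodesic at time $t$. Let $\pi_t$ be the orthogonal projection onto it. For small $t$,
$$\mathcal L_t=\{(tB_tv,v):v\in\mathbb R^{d-1}\},$$
with $B_t$ smooth in $(y,p,t)$ and $B_0$ invertible. For $\zeta=(\xi,\xi')$ put $n(t)=|\xi'|+|t||\zeta|$. We claim that
$$|\pi_t\zeta|+|\pi_{t'}\zeta|\ge c\,(n(t)+n(t'))\qquad\text{for }t\le0\le t'. \tag{5.17}$$

If $t'-t$ is bounded below, this holds because $\mathcal L_t$ and $\mathcal L_{t'}$ are complementary, there being no conjugate points. If $t'-t$ is small, then $|\pi_t\zeta|\asymp|\xi'+tB_t^T\xi|$, and similarly for $t'$. Taking the difference, the left side of (5.17) controls $(t'-t)|\xi|$. It then controls $|\xi'|$ as well. This proves the claim.

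By (5.17) at $(y,p)=(0,0)$, for each $\zeta$ the inequality $|\pi_t\zeta|\ge c\,n(t)$ holds either for all $t\le0$ or for all $t\ge0$. Since $\pi_0$ is constant, $\|\pi_t(y,p)-\pi_t(0,0)\|\lesssim|t||(y,p)|$. So the inequality persists, with $c/2$, on the support of a small cutoff $\chi(y,p)$. We take $\chi=1$ near the origin, with support corresponding to geodesics in $\Gamma''$.

To estimate $\widehat{\chi u_+}(\zeta)$, use the representation in (5.16) on the side where this inequality holds. Let $Y_1,\dots,Y_{d-1}$ be a smooth frame tangent to the fibres of the submersion $(y,p,t)\mapsto\gamma_{y,p}(t)$. The $y$- and $t$-components of the $Y_i$ vanish at $t=0$. This has two consequences. First, the $Y_i$ annihilate $1_{\{\pm t>0\}}F(\gamma_{y,p}(t))$ in the sense of distributions. Second, the functions $g_i=Y_i(\xi\cdot y+\xi'\cdot p)$ and all their iterated $Y$-derivatives are $O(n(t))$.

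On the chosen side, $\sum_i|g_i|\asymp|\pi_t\zeta|\gtrsim n(t)$. Integrating by parts $k$ times with $\sum_ig_iY_i/\sum_ig_i^2$ gives
$$|\widehat{\chi u_+}(\zeta)|\lesssim|\xi'|^{-k}\sup_{M_{\Gamma''}}|\Psi-\Phi|+\varepsilon. \tag{5.18}$$

Let $\ell=\lambda^{(2d+1)/k}$. Split $\chi u_+$ smoothly into three frequency ranges, and estimate up to two $p$-derivatives of each part.

- The part with $|\zeta|\gtrsim\lambda$ contributes $O(\lambda^{2-\beta})$, since $u$ is bounded in $C^\beta$.
- The part with $|\zeta|\lesssim\lambda$ and $|\xi'|\lesssim\ell$ contributes $O(\ell^2\|u\|_{0,\Gamma''})$, by Bernstein's inequality.
- By (5.18), the remaining part contributes at most a constant times $\lambda^{2d}(\ell^{-k}\sup_{M_{\Gamma''}}|\Psi-\Phi|+\varepsilon)$. By (5.7) with $\mu=\lambda$, this is $O(\|u\|_{0,\Gamma''}+\lambda^{-\beta})$. ∎

#### 5.3.3 The exponent (2.4)

The bound is vacuous unless $\beta>c_d$. In that case $a=16(2d+1)/k$ satisfies $a\le1/(4d+4)$, and $\lambda^{2(2d+1)/k}=\delta^{-1/8}$.

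Insert into (5.8) the bound of Lemma 5.5, and (5.7) with $\mu=\delta^4\lambda$. Note that $4a\beta\le c':=128(2d+1)$, and that $\delta^{-d-1}\lambda^{-\beta_*}\le\lambda^{s-2\beta+3}$. Passing through an intermediate tube, we find for any $\Gamma'\Subset\Gamma''$ that
$$\|u\|_{0,\Gamma'}\lesssim\delta^{1/8}\|u\|_{0,\Gamma''}+\lambda^{s-2\beta+c'}.$$
Iterate this over a fixed number $j\ge8\beta/a$ of nested tubes. On the innermost tube, $\|u\|_0\lesssim\lambda^{s-2\beta+c'}$. By (5.7) with $\mu=\lambda$, we get $|\Psi-\Phi|\lesssim\lambda^{s-2\beta+c'+1}$ there. Since $c'+1\le c_d$, the choice $\lambda\asymp\varepsilon^{-1/(2\beta)}$ proves (2.4). ∎

### 5.4 The inversion formula: proof of Theorem 4.1

Fix $\theta$ so that the first bound in (5.9) holds. Without conjugate points, $(z,\omega)$ resolves every non-zero $\eta\perp\omega$. Linearise at $\pm\Phi^\flat$ by (5.2), and apply $\mathcal B_{q,\rho b}$. By (5.3), the slow term is negligible and the remainder contributes $O(\lambda\delta^{-d}\|\phi\|_\infty^2)$. This is $O(\delta\|\phi\|_\infty)$ because $s>2$.

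Lemma 5.2(i) and Lemma 5.3 introduce further errors $O(\delta\|\phi\|_\infty)$, up to negligible terms. So does replacing $w_{\pm\Phi^\flat}(z,\omega)$ by $w_{\pm\Phi}(z,\omega)$. Hence, on $B(z,h)$,
$$H^\pm=\mathrm{Ad}(R_{\pm\Phi}(\gamma,t))\,P(1_M\Phi)+O(\delta^{11/12}\lambda^{-s}).$$

Let $K=\mathrm{Ad}(R_\Phi R_{-\Phi}^{-1})$. Then $H^+-KH^-=O(\delta^{11/12}\lambda^{-s})$. By (2.2), the root mean square of $TH^-$ is $\gtrsim\|T\|\delta^{2/3}\lambda^{-s}$ for every $T\in\mathrm{End}(\mathfrak g)$. So for large $\lambda$ the minimiser is unique, and $\|K_\lambda-K\|\lesssim\delta^{1/4}$.

By (5.1) with $\Psi=-\Phi$, we have $\dot KK^{-1}=2\,\mathrm{ad}\,\Xi$ with $\Xi=R_\Phi\Phi R_\Phi^{-1}$. This determines $\Xi$, since $\mathrm{ad}$ is injective. Finally $\dot R_\Phi=\Xi R_\Phi$, so $R=R_\Phi$. ∎

### 5.5 Genericity and optimality: proofs of Propositions 2.2 and 2.5

*Proof of Proposition 2.2.* The usual Gaussian maximal inequality [7, Section 2.3] shows that the dyadic frequency blocks of $Z$ satisfy
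$$\mathbb E\|Z_j\|_{C^\beta(M)}\lesssim\sqrt j\,2^{j(\beta-s)},\qquad j\ge1.$$
So almost surely $Z\in C^\beta(M)$ for all $\beta<s$.

Fix $a,\varrho$, a large $\lambda$, and parameters $(z,\omega,\eta,e)$ as in Definition 2.1. Regard $X=P\langle e,1_MZ\rangle$ as a Gaussian vector in the real Hilbert space $L^2(B(z,h);\mathbb C)$, with normalised measure. By (5.4), removing $1_M$ changes $X$ by a term of negligible variance.

The symbol $m=m_{q,b}$ is bounded. It is bounded below on $\{|\zeta-\eta|\le\varrho,\ |\zeta\cdot\omega|\le\delta/4\}$, a set of volume $\gtrsim\delta$. The covariance operator $\mathcal C$ of $X$ therefore satisfies
$$\operatorname{tr}\mathcal C\asymp\int m(\xi/\lambda)^2S(\xi)\,d\xi\gtrsim\frac{\delta\lambda^{-2s}}{\log^4\lambda},\qquad\|\mathcal C\|\lesssim h^{-d}\lambda^{-2s-d}=\delta^{2d}\lambda^{-2s}.$$
The second bound follows from Plancherel's theorem.

By Anderson's inequality [7, Section 2.4], a shift does not increase the Gaussian probability of a centred ball. By [13, Lemma 1], $\Pr(\|X\|^2\le\operatorname{tr}\mathcal C-2\sqrt{x\operatorname{tr}\mathcal C^2})\le e^{-x}$ for $x>0$. Hence, for $\Phi=\Phi_*+Z|_M$,
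$$\Pr\Big(\|P\langle e,1_M\Phi\rangle\|^2\le\tfrac12\operatorname{tr}\mathcal C\Big)\le\exp\Big(-\frac{\operatorname{tr}\mathcal C}{16\|\mathcal C\|}\Big)\le e^{-c\lambda^{2a}}.$$

The left side of (2.2) is Lipschitz in $(z,\omega,\eta,e)$, with constant at most $\lambda^C\|\Phi\|_\infty$. Take a net of mesh $\lambda^{-C-s-1}$ in the parameter set. Its cardinality is polynomial in $\lambda$. Since $\operatorname{tr}\mathcal C\gg\delta^{4/3}\lambda^{-2s}$, a union bound and the Borel–Cantelli lemma give (2.2) for all large dyadic $\lambda$, almost surely. There are only countably many pairs $(a,\varrho)$, so the first assertion follows.

For the smallest permitted $S$, the bound on $Z_j$ gains a factor $j^{-2}$. The series $\sum Z_j$ then converges in $C^s(M)$, so the law of $Z|_M$ is a Radon measure on $C^s$. The $s$-rough fields form a Borel set, and every translate of this set has full measure. Conditioning the law on a compact set of positive mass gives a compactly supported measure with the same property. This is the definition of prevalence [10]. ∎

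*Proof of Proposition 2.5.* (a) This is the classical example [16, Ch. VI]. Take a non-zero $F\ge0$ in $C_c^\infty((1/2,1))$, and set
$$f(x)=-\frac1\pi\int_{|x|}^1\frac{F'(p)}{\sqrt{p^2-|x|^2}}\,dp.$$
This function is smooth, and $f(0)=-\pi^{-1}\int F(p)p^{-2}dp<0$. By Abel's inversion formula, its integral along a line at distance $p$ from the origin is $F(p)$. The claim follows from $C_{f_0H}(\gamma)=\exp(H\int_\gamma f_0)$.

(b) Choose $\zeta$ with $\zeta\cdot\dot\gamma\neq0$ at each of the finitely many passages of $\gamma$ through $x_0$. If $\Gamma$ and the support of a cutoff $\rho$ with $\rho(x_0)=1$ are small, the same holds over $\operatorname{supp}\rho$, uniformly for geodesics in $\Gamma$. For a unit $H\in\mathfrak g$ and a small $c$, put
$$f_\mu=c\mu^{-s-1}\rho(x)\cos(\mu\zeta\cdot(x-x_0))H .$$
Along each geodesic, $w_\Phi$ is of class $C^{\beta+1}$ in $t$. Using $\zeta\cdot\gamma(t)$ as the integration variable, we get $I_{w_\Phi}f_\mu=O(\mu^{-s-1}\mu^{-\beta-1})$. The remainder in (5.2) is $O(\mu^{-2s-2})$. ∎

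### 5.6 Consistency of the posterior mean: proof of Theorem 3.1

The forward map is uniformly bounded. By (5.1), the Cauchy–Schwarz inequality, (1.1) and Santaló's formula,
$$\|C_\Phi-C_\Psi\|^2_{L^2(\nu)}\le\int\tau\int_0^\tau|\Phi-\Psi|^2(\gamma(t))\,dt\,d\nu\lesssim\|\Phi-\Psi\|^2_{L^2(M)}.$$
The base prior is supported in a separable subspace of $C^\beta$, because $\beta<\alpha-d/2$. Also $\Phi_0\in H^\alpha$, because $s>\alpha$.

Under these hypotheses, [17, Theorem 2.2.2 and its proof], which is the general form of the argument in [14, Section 5.4], gives the following. Let $\epsilon_N=N^{-\alpha/(2\alpha+d)}$. There is $A>0$, and for each $A'>0$ there is $L>0$, such that with $P^N_{\Phi_0}$-probability tending to one,
$$\int e^{\ell_N(\Phi)-\ell_N(\Phi_0)}d\Pi(\Phi)\ge e^{-AN\epsilon_N^2},\qquad\Pi(\mathcal F_N^c|D_N)\le e^{-A'N\epsilon_N^2}, \tag{5.19}$$
where
$$\mathcal F_N=\{\Phi:\|\Phi\|_{C^\beta}\le L,\ \|C_\Phi-C_{\Phi_0}\|_{L^2(\nu)}\le L\epsilon_N\}.$$
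This statement does not require injectivity.

For $\Phi\in\mathcal F_N$, the function $C_\Phi-C_{\Phi_0}$ is bounded in $C^\beta$ near $\mathcal K\cup\mathcal K^-$, where $d\nu\ge c\,d\Sigma$. Interpolation in dimension $2d-2$ gives, on a smaller neighbourhood $\Gamma$,
$$\|C_\Phi-C_{\Phi_0}\|_{L^\infty(\Gamma)}\lesssim\epsilon_N^{\beta/(\beta+d-1)}.$$
Apply Theorem 2.3 at the rough field $\Phi_0$. For $r$ as in (3.1) it yields $\sup_{M_{\mathcal K}}|\Phi-\Phi_0|=o(N^{-r})$, uniformly over $\mathcal F_N$. By the Cauchy–Schwarz inequality,
$$\sup_{M_{\mathcal K}}|\bar\Phi_N-\Phi_0|\le o(N^{-r})+E^\Pi\big[\|\Phi-\Phi_0\|_\infty^2\,\big|\,D_N\big]^{1/2}\,\Pi(\mathcal F_N^c|D_N)^{1/2}.$$

By Fubini's theorem, the random variable $\int\|\Phi-\Phi_0\|_\infty^2e^{\ell_N(\Phi)-\ell_N(\Phi_0)}d\Pi$ has expectation $\int\|\Phi-\Phi_0\|_\infty^2d\Pi$. This is bounded in $N$ by Fernique's theorem. The first bound in (5.19) then shows that the posterior second moment is $O_P(e^{AN\epsilon_N^2})$. With $A'=A+2$, the last term of the preceding display is $O_P(e^{-N\epsilon_N^2})=o_P(N^{-r})$. ∎
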